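# P-MATRIX PRESERVING QUASI-NEWTON UPDATES FOR NONLINEAR COMPLEMENTARITY PROBLEMS: A CONSTRUCTION AND TWO OBSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linear systems of a nonsmooth quasi-Newton method for complementarity problems are solvable whenever the approximate Jacobian is a P-matrix. We ask whether an update can preserve this property and still correct its errors along arbitrary steps, as BFGS does for symmetric positive definite matrices. For the class of all P-matrices the answer is negative in two senses. In dimension $n\ge 596$, no continuous update of any rank is stable, avoids degeneration and satisfies the Dennis–Moré condition along all sequences of steps. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time update, even a discontinuous one with full memory, has a polynomial bound on its number of significant errors. For diagonally stable matrices we construct a continuous self-correcting update. The resulting method converges globally and Q-superlinearly, without strict complementarity, if the Jacobian is locally Lipschitz and diagonally stable everywhere and the merit function has bounded level sets.

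**Key words:** *nonlinear complementarity problems, quasi-Newton methods, P-matrices, diagonal stability, global convergence, superlinear convergence*

**Mathematics Subject Classification:** *90C33, 90C53, 15B48, 68Q17*

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
Fix $\lambda\in(0,4)$. The function of Kanzow and Kleinmichel [15],
$$\varphi_\lambda(u,v)=\sqrt{(u-v)^2+\lambda uv}-u-v,$$
turns (1.1) into the system $\Phi(x)=0$, where $\Phi_i(x)=\varphi_\lambda(x_i,F_i(x))$. Its merit function is $\Psi=\frac12\|\Phi\|^2$.

Arias, Martínez and Pérez [2] solve this system with directions given by
$$B_kd_k=-\Phi(x_k),\qquad B_k=\operatorname{diag}(a)+\operatorname{diag}(b)A_k. \tag{1.2}$$
Here $(a_i,b_i)$ is a subgradient of $\varphi_\lambda$, and $A_k$ is a Broyden or Schubert approximation of $F'(x_k)$. The matrices of this form are all nonsingular exactly when $A_k$ is a P-matrix. The same condition characterizes unique solvability of the linearized complementarity problem for every right-hand side [8].

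Broyden's update does not preserve the condition. For the strongly monotone mapping $F(x)=(x_1-4x_2,\ 4x_1+x_2)$, one good Broyden update of the identity along $(1,1)^T$ has the diagonal entry $-1$. The algorithm in [2] accordingly includes a substitute direction for the case in which (1.2) has no solution.

In minimization, the corresponding difficulty is removed by BFGS, which preserves positive definiteness and corrects its errors along any sequence of steps [6]. For monotone problems, Jiang and Mokhtari [13] maintain monotone approximations by exploiting the convexity of that class. For the NCP, Li and Fukushima [17] obtain global and superlinear convergence by smoothing, without maintaining P-matrices. It is also known that recognizing P-matrices is coNP-complete [9], and their completion from prescribed entries has been studied [14]. None of these results decides whether P-matrices have a counterpart of BFGS. In particular, an update need not recognize P-matrices, because its data are known to come from one.

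Preservation alone is easy. Let $A$ be a P-matrix and let $s_iy_i>0$ for some $i$. Replace row $i$ by $(y_i/s_i)e_i^T$, and adjust the rest of column $i$ so that $A_+s=y$. Then $A_+$ is a P-matrix, but a whole row of information has been lost. The question is whether preservation is compatible with self-correction, which we make precise in Definition 2.3. We prove three results.

1. For $n\ge596$, there is no continuous self-correcting update on the P-matrices, whatever its rank or cost (Theorem 4.3). The reason is that the P-matrices satisfying several secant equations can form a disconnected set.
2. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a P-matrix that fits $n-1$ secant pairs to inverse polynomial accuracy, even when the pairs come from a polynomially conditioned P-matrix (Theorem 4.4). This excludes efficient updates with a Broyden-type error bound, including discontinuous ones (Corollary 4.5).
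3. The diagonally stable matrices do have a continuous self-correcting update, and it needs no knowledge of the diagonal scaling. Under Hypotheses A1–A3 below, it makes (1.2) globally and Q-superlinearly convergent with no substitute direction (Theorem 3.4). The update relaxes the secant equation when a safeguard is active.

Section 2 collects definitions and known facts. Section 3 presents the update, the algorithm and its convergence. Section 4 proves the two impossibility theorems, and Section 5 discusses their scope.

## 2 Preliminaries

Norms are Euclidean or spectral unless stated otherwise. A matrix $A$, not necessarily symmetric, is *positive definite* if $v^TAv>0$ for $v\ne0$. It is a *P-matrix* (a *$P_0$-matrix*) if its principal minors are positive (nonnegative). It is *diagonally stable* if $DA$ is positive definite for some positive diagonal $D$.

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. A matrix $A$ is a P-matrix if and only if $\max_i v_i(Av)_i>0$ for all $v\neq0$ [8]. Another equivalent condition is
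$$\det(I-\Theta+\Theta A)>0\quad\text{for all }\Theta\in\mathcal D. \tag{2.1}$$
Indeed, this determinant is affine in each entry of $\Theta$, and its values at the vertices of $\mathcal D$ are the principal minors.

Diagonally stable matrices are P-matrices. They include the positive definite matrices, the H-matrices with positive diagonal [8], and all P-matrices of order two [10].

**Lemma 2.1.** *Every subgradient $(a_i,b_i)$ of $\varphi_\lambda$ satisfies $-2\le a_i,b_i\le0$ and $a_i+b_i\le\sqrt\lambda-2$. Consequently, $\operatorname{diag}(a)+\operatorname{diag}(b)A$ has a uniformly bounded inverse when $A$ ranges over a compact set of P-matrices.*

*Proof.* The square root in $\varphi_\lambda$ is a norm. Its value is $1$ at $\pm e_1,\pm e_2$ and $\sqrt\lambda$ at $(1,1)$, which gives the inequalities. The matrix equals $\operatorname{diag}(a+b)(I-\Theta+\Theta A)$ with $\theta_i=b_i/(a_i+b_i)$. Apply (2.1) and compactness. □

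We write $H=\operatorname{diag}(a)+\operatorname{diag}(b)F'(x)$ for any choice of $(a_i,b_i)\in\partial\varphi_\lambda(x_i,F_i(x))$. The function $\Psi$ is continuously differentiable, with $\nabla\Psi(x)=H^T\Phi(x)$ [15].

**Lemma 2.2.** *If $\Phi(x^*)=0$, then $\Phi(x)-H(x-x^*)=o(\|x-x^*\|)$. If also $F'(x^*)$ is a P-matrix, then $\|\Phi(x)\|$ and $\|x-x^*\|$ are within constant factors of each other near $x^*$.*

*Proof.* If $(x_i^*,F_i(x^*))\ne0$, then $\Phi_i$ is $C^1$ near $x^*$. Otherwise, homogeneity gives $\Phi_i(x)=a_ix_i+b_iF_i(x)$, and we expand $F_i$. The second statement follows from the first and Lemma 2.1. □

The next definition allows an update to carry auxiliary variables, such as factors or scalings.

**Definition 2.3.** Let $\mathcal C\subset\mathbb R^{n\times n}$. A *continuous scheme on $\mathcal C$* consists of

- a connected metric space $\Sigma$ of states;
- a continuous surjection $\sigma\mapsto A(\sigma)$ from $\Sigma$ onto $\mathcal C$;
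- a continuous update $U(\sigma,s,y)\in\Sigma$, defined at least when $s\ne0$ and $y=Js$ for some $J\in\mathcal C$.

A *$J$-run* is a sequence $\sigma_{k+1}=U(\sigma_k,s_k,Js_k)$ with arbitrary $\sigma_0\in\Sigma$ and arbitrary unit vectors $s_k$. Put $A_k=A(\sigma_k)$. The scheme is *self-correcting* if the following hold for every $J\in\mathcal C$.

**(S1)** If $A(\bar\sigma)=J$ and $\epsilon>0$, then all $J$-runs starting in some neighborhood of $\bar\sigma$ satisfy $\|A_k-J\|\le\epsilon$ for every $k$.

**(S2)** Every $J$-run has a subsequence converging in $\Sigma$, and $(A_k-J)s_k\to0$.

Only affine mappings are involved, and the secant equation is not required. Property (S1) is the stability that bounded deterioration provides [5]. Property (S2) combines the Dennis–Moré condition [11] with a weak nondegeneracy requirement.

With $\Sigma=\mathcal C$, both properties hold for the good Broyden update on all matrices and for Schubert's update on a sparsity pattern. They hold for BFGS on the symmetric positive definite matrices by the potential function of [6].

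Finally, we recall a standard consequence of the PCP theorem. Let $\operatorname{mc}(G)$ be the largest number of edges in a cut of the graph $G$.

**Theorem 2.4** ([3]). *There are $\gamma>1$ and a polynomial-time algorithm that maps each Boolean formula to a graph $G$ without isolated vertices and an integer $1\le q\le|E(G)|$, such that $\operatorname{mc}(G)\le q$ if the formula is unsatisfiable and $\operatorname{mc}(G)\ge\gamma q$ if it is satisfiable.*

## 3 Algorithm and Convergence

The diagonally stable matrices do not form a convex set. The substitution $N=DA$, familiar from linear matrix inequalities, makes the defining condition convex. It also leaves the secant equation linear, since $As=y$ becomes $Ns=Dy$. We therefore update the matrix and its scaling together.

On pairs $\sigma=(D,N)$ with $D$ diagonal, use the norm $\|\sigma\|^2=\|D\|_F^2+\|N\|_F^2$. Define
$$\Sigma=\{(D,N):D\succeq I,\ N+N^T\succeq2I\},\qquad A(\sigma)=D^{-1}N.$$
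The set $\Sigma$ is closed and convex, and its image is exactly the set of diagonally stable matrices.

For $s\ne0$ and any $y$, we obtain $U(\sigma,s,y)$ by two orthogonal projections. The first is onto the subspace $\mathcal H(s,y)=\{(D,N):Ns=Dy\}$:
$$\omega_i=\frac{(Ns-Dy)_i}{\|s\|^2+y_i^2},\qquad \widehat N=N-\omega s^T,\qquad \widehat D_{ii}=D_{ii}+\omega_iy_i. \tag{3.1}$$
The second is onto $\Sigma$. It raises to $1$ every diagonal entry of $\widehat D$, and every eigenvalue of the symmetric part of $\widehat N$, that is below $1$. If nothing is raised, the new matrix satisfies the secant equation.

**Algorithm 3.1** (Global quasi-Newton method with P-matrices).

**P.0. Initialization.** Choose $x_0\in\mathbb R^n$, $\sigma_0\in\Sigma$, $\rho\in(0,\frac12)$, $\mu\in(0,1)$ and a summable sequence $\eta_k>0$. Set $k=0$.

**P.1. Stopping criterion.** If $\Phi(x_k)=0$, stop.

**P.2. Search direction.** Choose $(a_i,b_i)\in\partial\varphi_\lambda((x_k)_i,F_i(x_k))$ and solve (1.2) with $A_k=A(\sigma_k)$.

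**P.3. Line search.** Let $t_k$ be the largest $t\in\{1,\mu,\mu^2,\dots\}$ such that
$$\|\Phi(x_k+td_k)\|\le(1+\eta_k-\rho t)\|\Phi(x_k)\|-\rho\|td_k\|^2. \tag{3.2}$$

**P.4. Update.** Set $s_k=t_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=F(x_{k+1})-F(x_k)$ and $\sigma_{k+1}=U(\sigma_k,s_k,y_k)$. Increase $k$ and go to **P.1**.

For every $F$, Lemma 2.1 shows that P.2 has a unique solution. Step P.3 terminates because $\eta_k>0$.

The line search and the averaging argument below are adapted from Griewank [12] and Li and Fukushima [16]. We do not use the convergence results of [2]. Their Lemma 3.3 relies on $\|\Phi(x_k)\|/\|d_k\|\to0$, which cannot hold for the directions (1.2) when $B_k^{-1}$ is bounded.

### 3.1 Hypotheses

**A1.** $F'$ is locally Lipschitz.

**A2.** $F'(x)$ is diagonally stable for every $x$. The scaling may depend on $x$.

**A3.** The level sets of $\Psi$ are bounded.

Hypothesis A3 holds for uniform P-functions [15]. Under A2, $F$ is a P-function [18], so (1.1) has at most one solution.

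### 3.2 Convergence

**Lemma 3.2.** *Let $\sigma_{k+1}=U(\sigma_k,s_k,y_k)$, and let $\sigma_k^*\in\Sigma$ be arbitrary. Put*
$$\delta_k=\operatorname{dist}(\sigma_k^*,\mathcal H(s_k,y_k))+\|\sigma_{k+1}^*-\sigma_k^*\|,\qquad R_k=\|\sigma_0-\sigma_0^*\|+2\sum_{i<k}\delta_i.$$
*Then*
$$\|\sigma_k-\sigma_k^*\|\le R_k\qquad\text{and}\qquad\sum_{i<k}\frac{\|A_is_i-y_i\|^2}{\|s_i\|^2+\|y_i\|^2}\le R_k^2 .$$

*Proof.* Let $\Pi_k$ be the projector onto $\mathcal H(s_k,y_k)$. Set $u_k=\|\sigma_k-\sigma_k^*\|$ and $v_k=\|(I-\Pi_k)(\sigma_k-\sigma_k^*)\|$. Projection onto $\Sigma$ does not increase the distance to $\sigma_k^*$, so
$$u_{k+1}\le\|\Pi_k\sigma_k-\sigma_k^*\|+\|\sigma^*_{k+1}-\sigma_k^*\|\le\sqrt{u_k^2-v_k^2}+\delta_k.$$
By the triangle inequality in $\mathbb R^2$, the quantity $(u_k^2+\sum_{i<k}v_i^2)^{1/2}$ increases by at most $\delta_k$ at step $k$. Moreover, (3.1) and $D\succeq I$ give
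$$\frac{\|A_ks_k-y_k\|}{(\|s_k\|^2+\|y_k\|^2)^{1/2}}\le\|(I-\Pi_k)\sigma_k\|\le v_k+\delta_k.$$
Minkowski's inequality completes the proof. □

**Corollary 3.3.** *The update $U$ defines a continuous self-correcting scheme on the diagonally stable matrices.*

*Proof.* Both projections are continuous. For a $J$-run, take $\sigma_k^*=\bar\sigma$ with $A(\bar\sigma)=J$. Then $\delta_k=0$, and Lemma 3.2 gives (S1) and (S2). □

**Theorem 3.4.** *Assume A1–A3. For every $x_0$ and $\sigma_0$, Algorithm 3.1 either stops at the solution $x^*$ of (1.1) or converges to it Q-superlinearly. In the second case the inverses $B_k^{-1}$ are bounded, and $t_k=1$ for all large $k$.*

*Proof.* Suppose that the algorithm does not stop, and write $\Phi_k=\Phi(x_k)$. By (3.2) and the summability of $\eta_k$, the sequence $\|\Phi_k\|$ converges to some $\phi\ge0$, and
$$\sum_k\big(t_k\|\Phi_k\|+\|s_k\|^2\big)<\infty. \tag{3.3}$$
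By A3, the iterates lie in a closed ball $\Omega$. Below, $C$ denotes constants independent of $k$.

*Average error.* Every point has a neighborhood on which $(D,DF'(x))\in\Sigma$ for one fixed $D$. Since $\Sigma$ is convex, a smooth partition of unity gives a mapping $\sigma^*(x)=(D(x),D(x)F'(x))\in\Sigma$ that is Lipschitz on $\Omega$.

Take $\sigma_k^*=\sigma^*(x_k)$ in Lemma 3.2. From $\|y_k-F'(x_k)s_k\|\le C\|s_k\|^2$ we get $\delta_k\le C\|s_k\|$. Hence the numbers $\zeta_k=\|(A_k-F'(x_k))d_k\|/\|d_k\|$ satisfy
$$\sum_{i<k}\zeta_i^2\le C\Big(1+\sum_{i<k}\|s_i\|\Big)^2=o(k). \tag{3.4}$$
The last equality follows from (3.3) and the Cauchy–Schwarz inequality applied to tails of the sum.

Form $H_k$ with the subgradients used in $B_k$. By Lemma 2.1,
$$\|H_k^{-1}\|\le C,\qquad\|H_kd_k+\Phi_k\|\le2\zeta_k\|d_k\|. \tag{3.5}$$
In particular, $\|d_k\|\le C\|\Phi_k\|$ whenever $\zeta_k$ is sufficiently small.

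*Global convergence.* Suppose that $\phi>0$. Then $t_k\to0$ by (3.3). By (3.4) and (3.5), there is a subsequence with $\zeta_k\to0$, $x_k\to\bar x$ and $d_k\to\bar d$. The function $\|\Phi\|$ is $C^1$ near $\bar x$, and its derivative at $\bar x$ along $\bar d$ is
$$\lim\Phi_k^TH_kd_k/\|\Phi_k\|=-\phi.$$
For large $k$, the step $t_k/\mu$ violates (3.2). Dividing by this step and applying the mean value theorem gives $-\phi\ge-\rho\phi$, a contradiction. Thus $\Phi_k\to0$, and the bounded sequence $x_k$ converges to the unique solution $x^*$.

*Rate.* For small $\zeta_k$, Lemma 2.2 and (3.5) give
$$\|x_k+d_k-x^*\|\le(C\zeta_k+o(1))\|x_k-x^*\|. \tag{3.6}$$
So there is $\bar\zeta>0$ such that, for large $k$ with $\zeta_k\le\bar\zeta$, both $\|\Phi(x_k+d_k)\|$ and $\rho\|d_k\|^2$ are at most $\frac14\|\Phi_k\|$. At these iterations $t_k=1$ and $\|\Phi_{k+1}\|\le\frac14\|\Phi_k\|$.

By (3.4), these iterations have density one. At the others, $\|\Phi_k\|$ grows by at most the factor $1+\eta_k$. Therefore $\|\Phi_k\|\le C2^{-k}$, and Lemma 2.2 gives $\sum\|s_k\|<\infty$.

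Now the inequality in (3.4) yields $\zeta_k\to0$. Hence $t_k=1$ eventually, and (3.6) gives Q-superlinear convergence. Lemma 3.2 also shows that $\sigma_k$ is bounded, so Lemma 2.1 bounds $B_k^{-1}$. □

One might try to reach more P-matrices by replacing $D$ with a full matrix $X$. If the positive definite matrices are kept, this adds at most limits of diagonally stable matrices.

**Proposition 3.5.** *Let $\mathcal K$ be a convex set of pairs $(X,N)$ such that $X$ is nonsingular and $X^{-1}N$ is a P-matrix. Suppose that $(I,M)\in\mathcal K$ for every positive definite $M$. Then every $(X,N)\in\mathcal K$ has $X$ positive diagonal and $N+N^T\succeq0$.*

*Proof.* For $0<t<1$ put $X_t=tX+(1-t)I$. Then $(X_t,tN+M)\in\mathcal K$ for every positive definite $M$. Let $v\neq0$ and $u_iv_i\ge0$ for all $i$.

If $v^T(X_tu+tNv)<0$, some positive definite $M$ maps $v$ to $-(X_tu+tNv)$. The P-matrix $X_t^{-1}(tN+M)$ would then map $v$ to $-u$, which is impossible. Letting $t\to1$, we obtain $v^T(Xu+Nv)\ge0$.

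Taking $u=0$ proves the claim about $N$. Taking $v=e_i$ and $u=ce_j$ with $|c|$ large gives $X_{ij}=0$ for $j\neq i$. Taking $j=i$ and $c\to+\infty$ gives $X_{ii}\ge0$, and $X$ is nonsingular. □

## 4 Impossibility Results

We now show that the restriction to a subclass of P-matrices is not a defect of this particular construction.

### 4.1 Continuous schemes

**Lemma 4.1.** *Suppose that $\mathcal C$ has a continuous self-correcting scheme. Then, for every $J\in\mathcal C$ and every $S\in\mathbb R^{n\times m}$ with nonzero columns, the set $\{A\in\mathcal C:AS=JS\}$ is connected.*

*Proof.* Normalize the columns of $S$ and use them periodically as steps. Consider the $J$-run from a state $\sigma_0$. By (S2), a subsequence $\sigma_{k_l}$ converges to some $\hat\sigma$, and we may assume that $s_{k_l}$ is a fixed column $s$. Put $\hat J=A(\hat\sigma)$. Then $\hat Js=Js$, again by (S2).

Property (S1), applied with every $\epsilon>0$, gives $A(U(\hat\sigma,s,\hat Js))=\hat J$. By continuity, $\sigma_{k_l+1}$ therefore converges to a state whose matrix is also $\hat J$. Repeating the argument $m$ times gives $\hat JS=JS$. Thus the $J$-runs with these steps are also $\hat J$-runs.

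Given $\epsilon>0$, choose an open neighborhood of $\hat\sigma$ as in (S1). The run from $\sigma_0$ enters it at some time $k$. By continuity, so does the run from every state close to $\sigma_0$. From time $k$ on, all these runs have matrices within $\epsilon$ of $\hat J$.

It follows that $L(\sigma_0)=\lim A_k$ exists for every $\sigma_0$, that $L$ is continuous, and that it takes values in the stated set. It is onto that set, because (S1) gives $L(\sigma)=A(\sigma)$ whenever $A(\sigma)S=JS$. A continuous image of the connected space $\Sigma$ is connected. □

**Theorem 4.2.** *For every $n\ge596$ there are a P-matrix $J_0$, a positive definite matrix $J_1$ and a matrix $S$ of full column rank such that $J_0$ and $J_1$ lie in different connected components of*
$$\{A\in\mathbb R^{n\times n}:A\text{ is a P-matrix},\ AS=J_1S\}.$$

*Proof.* It suffices to treat $n=596$. In larger dimensions, take direct sums with an identity, pad $S$ with zero rows, and pass to the leading principal block.

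We first construct a $P_0$-matrix that is isolated among the $P_0$-solutions of its secant equations. We then shift it.

*Step 1: a signed digraph.* Take *hubs* $p_0,\dots,p_{17}$ and $f_t,g_t$ for $t=1,\dots,17$. Block $t$ is the square $p_{t-1},f_t,p_t,g_t$. Give the signs $+,+,+,-$, respectively, to the arcs
$$p_{t-1}\to f_t,\qquad f_t\to p_t,\qquad p_{t-1}\to g_t,\qquad g_t\to p_t.$$
Add the four reverse arcs, each with the opposite sign.

Replace every arc by a directed path with four *inner* vertices. The first edge of this path has the sign of the arc as its weight, and the other edges have weight $1$. There are $136$ arcs and $52+4\cdot136=596$ vertices. The weight of a path or cycle is the product of its edge weights.

A simple directed cycle either consists of two opposite arcs or goes around a square. In both cases its weight is $-1$. The two routes across a block, in either direction, have opposite weights.

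Let $M_{uv}$ be minus the weight of the ed$u\to v$, and zero if there is no such edge. For a vertex set $T$, the expansion of $\det(M+\tau I)_{TT}$ has one term for each family of disjoint cycles in $T$. That term is $\tau^l$, where $l$ counts the uncovered vertices. This is the negative-cycle criterion of [4]. Hence $M$ is a $P_0$-matrix, and $M+\tau I$ is a P-matrix for $\tau>0$.

*Step 2: admissible directions have sparse rows.* Call $E$ *admissible* if
$$\frac{d}{d\epsilon}\det(M+\epsilon E)_{TT}\Big|_{\epsilon=0}\ge0\quad\text{whenever }\det M_{TT}=0. \tag{4.1}$$
Let $j$ lie in block $t$, and let $i$ lie in a block $t'$ with $|t-t'|\ge3$. Assume that $i$ is not the first inner vertex of an arc. We claim that $E_{ji}=0$ for every admissible $E$.

Suppose that $t'\le t-3$; the other direction is treated in the same way. There are two simple directed paths $Q^+,Q^-$ from $i$ to $j$ that differ only in their route across block $t-2$. Their weights are opposite.

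Let $Q$ be either path and $T$ its vertex set. We determine the edges within $T$ that are not on $Q$. An inner vertex has only one outgoing edge. An edge leaving a hub ends at a first inner vertex; if that vertex lies in $T$, it differs from $i$, so the edge is on $Q$. Thus the only possible extra edge goes from $j$ to a hub $h$ of block $t$. In particular, no edge within $T$ enters $i$. Column $i$ of $M_{TT}$ is zero, and (4.1) applies.

If there is no extra edge, the derivative in (4.1) is $\operatorname{weight}(Q)E_{ji}$. Using both paths gives $E_{ji}=0$.

If there is an extra edge $j\to h$, let $j'$ precede $h$ on $Q$. This vertex comes after the crossing of block $t-2$, so it is the same for both paths. The derivative now has exactly one additional term, a multiple of $E_{j'i}$. It arises by closing the initial part of $Q$ at $j'$ and using the cycle from $h$ through $j$. The two initial parts ending at $j'$ have opposite weights and no extra edges. The preceding case gives $E_{j'i}=0$, and then $E_{ji}=0$ as before.

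Consequently, the nonzero entries of a row of $E$ lie in the $136$ columns of first inner vertices, or in the remaining columns of five consecutive blocks. The latter number at most $5\cdot27+1=136$. So every row of an admissible matrix has at most $272$ nonzero entries.

*Step 3: the secant equations.* On vectors that vanish at the hubs, $x^TMx$ is a direct sum of $136$ copies of
$$-(x_1x_2+x_2x_3+x_3x_4).$$
This form has two positive eigenvalues. Hence there is $S\in\mathbb R^{596\times272}$ with $S^TMS$ positive definite. After a small perturbation of $S$, we may also assume that any $272$ of its rows are linearly independent. By Step 2, an admissible $E$ with $ES=0$ must vanish.

It follows that $M$ is isolated in
$$\mathcal Z=\{A:A\text{ is a }P_0\text{-matrix},\ AS=MS\}.$$
Otherwise there would be $A_l\in\mathcal Z\setminus\{M\}$ tending to $M$. A limit point of $(A_l-M)/\|A_l-M\|$ would be a nonzero admissible matrix annihilating $S$.

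Let $\Pi$ be the orthogonal projector onto the range of $S$, and put
$$M'=M\Pi-\Pi M^T(I-\Pi)+(I-\Pi).$$
Then $M'S=MS$ and
$$x^TM'x=(\Pi x)^TM(\Pi x)+\|x-\Pi x\|^2.$$
Thus $M'$ is a positive definite element of $\mathcal Z$. It differs from $M$, whose diagonal is zero.

*Step 4: separation.* Choose $0<r<\|M'-M\|$ such that the compact sphere
$$\mathcal S=\{A:AS=MS,\ \|A-M\|=r\}$$
contains no $P_0$-matrix. The $P_0$-matrices form a closed set, so $\mathcal S+\tau I$ also contains none for some $\tau>0$. This shifted sphere separates $J_0=M+\tau I$ from $J_1=M'+\tau I$ within their common affine space of secant solutions. □

Lemma 4.1 and Theorem 4.2 immediately give our first impossibility theorem.

**Theorem 4.3.** *For $n\ge596$, there is no continuous self-correcting scheme on the P-matrices of order $n$. More generally, there is none on any class of P-matrices that contains both $J_0$ and $J_1$.*

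### 4.2 Polynomial-time schemes

A discontinuous update could jump between components. The second obstruction applies to such updates as well. We measure the conditioning of a P-matrix by
$$\kappa(J)=\|J\|+\max_{\Theta\in\mathcal D}\|(I-\Theta+\Theta J)^{-1}\|.$$
The second term is the error bound constant of Chen and Xiang [7].

**Theorem 4.4.** *There is an absolute constant $c$ for which the following task has no deterministic polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$.*

*The input consists of rational $n\times(n-1)$ matrices $S,Y$. It is promised that $Y=JS$ for a rational P-matrix $J$ with $\kappa(J)\le n^c$. The output must be a rational P-matrix $A$ with*
$$\|(A-J)s\|\le n^{-c}\|s\|\quad\text{for all }s\in\operatorname{range}S. \tag{4.2}$$

The proof uses the encoding of cuts of Alon and Naor [1] and the selection argument of Selman [19].

*Proof.* Given two formulas of which at least one is unsatisfiable, we use the task to select an unsatisfiable one. Let $(G_\alpha,q_\alpha)$, $\alpha=1,2$, be their images under Theorem 2.4. Fix an integer $r$ with $\gamma^r\ge32$.

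*Step 1: a network.* We define a matrix $N$ by specifying the linear form $(Nx)_i$, called the *input* of node $i$. There is a root, node $0$, with zero input.

For each $\alpha$ there is a branch consisting of $r$ stages and three terminal nodes. A stage has a node for each vertex of $G_\alpha$ and a node for each of the two orientations of each edge. The inputs are as follows.

- A vertex node in the first stage has input $x_0$.
- An edge node $(u,v)$ has input $x_u-x_v$, using the vertex nodes of its own stage.
- A vertex node in a later stage has as input the sum of the edge nodes of the preceding stage, divided by $q_\alpha$.
- Terminal $i$ has as input $-3$ times terminal $i+1$, with indices modulo $3$. Terminal $1$ also receives the sum of the edge nodes of the last stage, divided by $4q_\alpha$.

Let $n$ be the number of nodes, so that $q_\alpha\le n$. For $\Theta\in\mathcal D$, the matrix $I-\Theta N$ is block triangular with $2r+2$ layers. Its diagonal blocks are identities, except for two terminal blocks with determinants of the form $1+27\theta_1\theta_2\theta_3$. Hence
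$$\det(I-\Theta N)\ge1,\qquad\|(I-\Theta N)^{-1}\|\le K:=n^{c_1}, \tag{4.3}$$
for an absolute constant $c_1$.

Let $w_\alpha$ be the indicator vector of the terminals of branch $\alpha$, and define
$$J^\alpha=I-N-e_0w_\alpha^T,\qquad w=w_1-w_2.$$
The matrices $J^1,J^2$ agree on $w^\perp$. Fix $l$ with $w_l=1$, let $S$ have the columns $e_j-w_je_l$ for $j\ne l$, and put $Y=J^1S$.

For a vector $z$, write
$$\ell_\Theta^\alpha(z)=w_\alpha^T(I-\Theta N)^{-1}\Theta z.$$
This is the sum of the terminals of branch $\alpha$ in the solution of $x=\Theta(Nx+z)$. We say that node $i$ is *on* if $\theta_i=1$ and *off* if $\theta_i=0$.

A unit value at the root contributes to the input of terminal $1$, through the stages, the amount
$$h_\alpha(\Theta)=\frac14\prod_{\text{stages}}\frac1{q_\alpha}\sum_{(u,v)}\theta_{(u,v)}(\theta_u-\theta_v).$$
This expression is affine in each $\theta_i$. Maximizing over values in $\{0,1\}$ gives
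$$\max_\Theta|h_\alpha(\Theta)|=\tfrac14\big(\operatorname{mc}(G_\alpha)/q_\alpha\big)^r. \tag{4.4}$$
The maximum is at most $\frac14$ for an unsatisfiable formula and at least $8$ for a satisfiable one.

*Step 2: the promise holds.* Suppose that a terminal triple receives a vector $f\in\mathbb R^3$ from outside the triple. Its sum is

- $f_i$ if only terminal $i$ is on;
- $f_i-2f_{i+1}$ if exactly terminals $i$ and $i+1$ are on;
- $(f_1+f_2+f_3)/4$ if all three are on.

In general the sum is a ratio of multiaffine functions of $\Theta$ with positive denominator, so its extrema occur at vertices. It follows that $|\ell_\Theta^\alpha(e_0)|\le2\max|h_\alpha|$.

If formula $\alpha$ is unsatisfiable, this is at most $\frac12$. Therefore
$$\det(I-\Theta+\Theta J^\alpha)=\det(I-\Theta N)\,(1-\ell_\Theta^\alpha(e_0))>0.$$
So $J^\alpha$ is a P-matrix. The Sherman–Morrison formula and (4.3) give $\kappa(J^\alpha)\le n^c$ for a sufficiently large absolute constant $c$.

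*Step 3: every valid output selects an unsatisfiable formula.* Let $A$ be a P-matrix satisfying (4.2), and put $\delta=n^{-c}$. With $\xi=(J^1-A)w/6$ we have
$$A=J^1-\xi w^T+\Delta,\qquad\|\Delta\|\le\delta.$$
Equivalently,
$$I-A=N-\Delta+z^1w_1^T+z^2w_2^T,\qquad z^1=e_0+\xi,\quad z^2=-\xi.$$
Since $z_0^1+z_0^2=1$, we can select $\alpha$ with $z_0^\alpha\ge\frac12$.

Restrict all matrices to the root and branch $\alpha$, and let $z$ be the restriction of $z^\alpha$. The bounds (4.3) remain valid, as one sees by turning the other branch off.

If $K\delta\le\frac12$, then $I-\Theta(N-\Delta)$ has positive determinant, and its inverse differs from $(I-\Theta N)^{-1}$ by at most $2K^2\delta$. Apply (2.1) to the restricted $A$ and use the determinant formula for a rank-one change. This gives
$$\ell_\Theta^\alpha(z)<\beta:=1+4K^2\delta\|z\|\qquad\text{for all }\Theta\in\mathcal D. \tag{4.5}$$

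Fix the entries of $\Theta$ at the nonterminal nodes. Let $f$ be the resulting outside input of the terminals, including their components of $z$. By Step 2 and (4.5),
$$f_i<\beta,\qquad f_i-2f_{i+1}<\beta\qquad(i=1,2,3).$$
Choosing $i$ so that $f_{i+1}$ is smallest shows that $\min_j f_j>-\beta$. Thus
$$\|f\|_\infty<\beta\quad\text{for every setting of the nonterminal nodes.} \tag{4.6}$$

We next bound $\beta$. Turning all nonterminal nodes off shows that the terminal components of $z$ have modulus less than $\beta$.

Any other node $j$ has a path to terminal $1$ whose weight has modulus at least $1/(4n^r)$. Among the nonterminal nodes, turn on only those of this path. Switching $j$ off then changes $f_1$ by $z_j$ times the path weight. By (4.6), $|z_j|<8n^r\beta$.

Hence $\|z\|\le8n^{r+1}\beta$. If $c$ is so large that $32K^2n^{r+1}\delta\le\frac12$, the definition of $\beta$ gives $\beta\le2$.

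Finally, set the stages to attain the maximum in (4.4), and switch the root on and off. By (4.6),
$$z_0\max|h_\alpha|<2\beta\le4.$$
Therefore $\max|h_\alpha|<8$, and formula $\alpha$ is unsatisfiable.

*Step 4: deciding satisfiability.* Given a formula, form the two formulas obtained by fixing one variable. Run the selection procedure with its polynomial time limit, and discard the selected formula. If it gives no answer, discard either one.

If exactly one of the two is satisfiable, Steps 2 and 3 show that it is retained. In the other cases, either choice preserves satisfiability. Repeating this for all variables decides satisfiability in polynomial time. □

**Corollary 4.5.** *Let $c$ be as in Theorem 4.4. Unless $\mathrm P=\mathrm{NP}$, no deterministic rule computes $A_k$ from all previous rational pairs $(s_i,Js_i)$, in time polynomial in $n$ and their total length, with both of the following guarantees for every rational P-matrix $J$ with $\kappa(J)\le n^c$ and every sequence of steps.*

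1. *Every $A_k$ is a P-matrix.*
2. *For $0<\epsilon<1$, at most $p(n,1/\epsilon)$ indices satisfy $\|(A_k-J)s_k\|>\epsilon\|s_k\|$, where $p$ is a fixed polynomial.*

*Proof.* Use $S,Y$ from the preceding proof. While a column $s$ of $S$ satisfies $\|(A_k-J^1)s\|>n^{-c-1}$, supply the pair $(s,J^1s)$. Since $\|s\|\le\sqrt2$, the second guarantee ends this process after polynomially many steps whenever the promise holds.

Every $x\in w^\perp$ is the combination of the columns of $S$ with coefficients $x_j$, $j\ne l$. The final matrix therefore satisfies (4.2), and Steps 3 and 4 apply. □

For comparison, the good Broyden update started at $I$ satisfies the second guarantee with the bound $\|I-J\|_F^2/\epsilon^2$.

## 5 Final Remarks

Self-correction is compatible with preserving diagonal stability. In the senses of Theorem 4.3 and Corollary 4.5, it is incompatible with preserving the P-matrix property on the whole class. A secant method for general P-functions must therefore give up one of these requirements, for instance by tolerating approximations that are not P-matrices, as in [2], or by choosing additional directions in which to evaluate $F$.

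The negative results concern arbitrary sequences of steps, as do the classical estimates for least change updates. Every such sequence occurs when one quasi-Newton step is taken for each of a suitable sequence of equations $Jx+q_k=0$. The results do not exclude a method that converges along the particular steps it generates for a single problem.

Continuity and efficiency cannot both be omitted from the hypotheses. A rule that selects any P-matrix consistent with all previous pairs makes at most $n$ errors on affine data.

Corollary 3.3 covers all P-matrices for $n\le2$, and Theorem 4.3 applies for $n\ge596$. We have not tried to minimize the latter dimension, and the intermediate cases remain open. We have not tested Algorithm 3.1 numerically.
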